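# Lossless but Trapped: Lower Bounds for Residual Neural Lifting in MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

ReMAP minimizes the multilinear energy of a Markov random field over free logits plus the output of a graph neural network. This residual lifting preserves the landscape, adds dissipation, and converges once the optimality gap is small. We show that the local guarantee cannot be made global, even on instances that free logits solve from every initialization. On one such family with $N$ variables, every branch with a trainable output bias and VC dimension at most $cN$ is trapped forever, with probability $1-e^{-cN}$ over the labeling of the nodes. Conditional-expectation rounding then fails at every time and in every variable order. The capacity bound is optimal up to a constant factor, and the construction shows that the exact threshold for local convergence is the MAP gap $\Gamma$. Trainable node embeddings escape the capacity bound. For a fully trained $K$-layer GraphSAGE branch of any fixed width, we prove a lower bound of $\exp(N^{1/(2K+3)})$ on instances that free logits solve in constant time. A stretched-exponential separation holds even on a pairwise ferromagnetic ring. None of the proofs linearizes the network.

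## 1 Introduction

Consider $N$ discrete variables and an energy $E$ given as a sum of factors. MAP inference seeks a minimizer of $E$. A standard continuous approach minimizes the expected energy $F(p)$ under independent marginals $p$, which has the same optimal value $E_\star$ (Lê-Huu & Paragios, 2018).

Neural solvers let a network generate the marginals and train it on the single instance at hand (Schuetz et al., 2022). ReMAP (Wang et al., 2024) uses logits $z=u+\rho_v(G)$, where $u$ is free and $\rho_v$ is a GNN on the interaction graph $G$. Its authors prove that this changes neither the infimum nor the critical points, and that at any given logits the lifted flow dissipates energy at least as fast as the free flow. They also prove $O(1/t)$ convergence once the gap is below a threshold $\varepsilon_0\le\Gamma/(4N)$, where $\Gamma$ separates the two lowest energies.

Fast convergence on all instances cannot be expected. A natural strengthening would say that the lifting still solves what free logits solve, because the bypass $u$ keeps every search direction available. We show that this is false throughout a broad class of architectures.

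The mechanism is as follows. Suppose many variables prefer label 0. The shared parameters respond to the sum of their gradients, so the network supplies almost all of their margin and the bypass supplies little. A network of limited capacity must then give a similar margin to many variables whose correct label is 1. If the reward for those variables is a product of their marginals, its gradient becomes integrable in time, and the bypass never corrects them.

We prove four results.

- Every branch with an output bias and capacity at most $cN$ fails permanently on a family that free logits solve from every initialization (Theorem 4.2).
- The small-gap region extends to all gaps below $\Gamma$, and no further for any of these branches (Theorem 4.3).
- With trainable embeddings, GraphSAGE of any fixed width needs time $\exp(N^{1/(2K+3)})$ where free logits need constant time (Theorem 4.4). For the two-layer branch analyzed by Wang et al., this is $\exp(N^{1/7})$.
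- A bound $\exp(N^{c})$ holds on a pairwise ferromagnetic ring with a single local minimum (Theorem 4.5).

**Related work.** Appendix A compares these results with known plateau phenomena, lower bounds for softmax dynamics, and limitations of GNN solvers.

## 2 Preliminaries

**Markov Random Field.** Variables are binary and the softmax temperature is 1. The multilinear extension $F$ of $E$ is defined on $[0,1]^N$, and $\partial_iF$ is its derivative in $p_i$. Put
$$\Delta=F(p)-E_\star,\qquad R_E=\max_xE(x)-E_\star,\qquad \Gamma=\min_{x\ne x^\star}E(x)-E_\star,$$
where $x^\star$ is the unique minimizer. The graph $G$ joins two variables if they share a factor. Conditional-expectation rounding visits the variables in some order and replaces each $p_i$ by the endpoint that minimizes $F$. Its output satisfies $E(x_{\rm CE})\le F(p)$.

**Residual lifting.** A *branch* is a map $v\mapsto\rho_v(G)\in(\mathbb R^2)^N$ on a Euclidean parameter space. It is either continuously differentiable or the ReLU network below. It sees the instance only through $G$. Subtracting the label-0 logit from the label-1 logit gives
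$$y_i=\bar u_i+f_i(v),\qquad p_i=\sigma(y_i),\qquad q_i=\frac{\partial F}{\partial y_i}=\sigma'(y_i)\,\partial_iF,$$
where $\sigma$ is the logistic function. The *lifted flow* is gradient flow in $(u,v)$, started with $u=0$. It satisfies
$$\dot{\bar u}_i=-2q_i,\qquad \dot v=-\sum_iq_i\nabla f_i,\qquad \dot F=-2\|q\|_2^2-\|\dot v\|_2^2.\tag{1}$$
The *free flow* has no branch and may start at any finite logits.

A branch *has an output bias* if one of its parameters is a vector $b_{\rm out}\in\mathbb R^2$ that is added to every node's output and has no other role. The difference $\bar b$ of its coordinates then satisfies
$$\dot{\bar b}=-2\sum_iq_i,\qquad\text{and}\qquad \dot F\le-2\Big(\sum_iq_i\Big)^2.\tag{2}$$
The *capacity* of a branch is the VC dimension of the family of node sets $\{i:f_i(v)\le0\}$ as $v$ varies.

**Graph Neural Networks.** We use the GraphSAGE branch of ReMAP and take its Jumping-Knowledge decoder to be affine. With embeddings $h_i^0=e_i\in\mathbb R^d$,
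$$h_i^k=\mathrm{ReLU}\big(A_kh_i^{k-1}+B_km_i^k+b_k\big),\qquad \rho_{v,i}=\sum_{k=0}^KD_kh_i^k+b_{\rm out},\tag{3}$$
where $m_i^k$ is the mean of $h_j^{k-1}$ over the neighbors of $i$. Let $\omega$ denote all branch parameters other than the embeddings.

At a kink, the Jacobian in (1) may be any convex combination of backpropagation Jacobians with $\mathrm{ReLU}'(0)\in[0,1]$. For each of these, the chain rule holds almost everywhere along absolutely continuous curves (Bolte & Pauwels, 2021). Our results hold for every solution of the flow.

## 3 Methodology

We use three models. The first two hide the same reward behind a product of marginals. The third is pairwise and sparse.

### 3.1 A gated reward

Partition the variables into $n$ *decoys* $I_0$ and three *core* groups of size $r$: the *gate* $I_1$, the *lock* $I_2$, and the *key* $I_3$. Write $S_k=\sum_{i\in I_k}x_i$ and $\Pi_k=\prod_{i\in I_k}x_i$, and define
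$$\Psi=r+1+3S_3-S_2+2\Pi_3S_2+8r\,\Pi_2\,(r-S_3),\qquad W=\Pi_1\Psi.\tag{4}$$
These polynomials are multilinear, and we use the same symbols for their values at $p$.

The gate creates the trap. The lock and key defeat rounding: the key must move to 1 to pull the lock to 1, and must then return to 0. A flow can do this, but a rounding sweep visits each variable only once.

### 3.2 The product and sum models

The **product model** has $n=r$, so $N=4r$, and a single factor:
$$E(x)=-(1+W)\prod_{i\in I_0}(1-x_i).\tag{5}$$
The **sum model** has $r$ fixed, $n$ large, and factors of order at most $3r+1$:
$$E(x)=\sum_{i\in I_0}x_i+\frac1n\sum_{\{i,j\}\subset I_0}x_ix_j-\frac1n\sum_{i\in I_0}(1-x_i)\,W.\tag{6}$$
In both models $G$ is complete, and $x^\star$ equals 1 on the gate and lock and 0 elsewhere. The optimal energies are $-(8r^2+2)$ and $-(8r^2+1)$. The all-zero assignment has energy $-1$ and $0$, respectively.

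### 3.3 The ring model

Let $G$ be a cycle. Draw independent fields $a_i$ equal to $1$ with probability $0.7$, and to each of $-1$, $0.1$, $0.2$ with probability $0.1$. Call a node *strong* if $|a_i|=1$ and *weak* otherwise. Set
$$E(x)=\sum_ia_ix_i-\sum_{ij\in G}J_{ij}x_ix_j,\tag{7}$$
where $J_{ij}=0.01$ if both ends are weak and $J_{ij}=0.25$ otherwise.

## 4 Theory: Permanent Traps and Stretched-Exponential Delays

Appendix B contains all proofs. We first record that the instances are solvable without a branch.

**Proposition 4.1 (Free logits succeed).** *Each model has a unique MAP assignment, and the free flow converges to it from every finite initialization. In the sum and ring models, the free flow from $z=0$ satisfies $\Delta(t)\le CN/t$ for all $t\ge C$, and rounding then returns $x^\star$ in every order. The constant depends only on $r$ in the sum model and is absolute in the ring model.*

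**Permanent failure.** The main result makes no assumption on depth, activation, or the distance that the weights travel.

**Theorem 4.2 (Every low-capacity branch is trapped).** *For every $Y\ge0$ there is $c>0$ such that the following holds for all sufficiently large $N=4r$. Fix a branch on the complete graph with an output bias and capacity at most $cN$. Fix an initialization with $\sum_i\max\{y_i(0),0\}\le YN$. Choose the partition in the product model uniformly at random. With probability at least $1-e^{-cN}$:*

1. *$F(p(t))$ decreases to $-1$ as $t\to\infty$, whereas $E_\star=-(8r^2+2)$.*
2. *At every time and in every variable order, $E(x_{\rm CE})-E_\star\ge c|E_\star|$.*

*The same holds for joint gradient descent with step $\eta\le\min\{1,1/H\}$, if the lifted loss has an $H$-Lipschitz gradient on every iterate segment.*

The theorem covers (3) with arbitrary frozen embeddings whenever $K^2d^2\log(2Kd)$ is at most a small constant times $N$. Both hypotheses on the branch are needed. The zero branch has no output bias and succeeds, and some branch with an output bias and capacity $N$ also succeeds (Appendix B.5).

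The residual alignment condition of Wang et al. does not prevent the trap. It holds with $\beta=1/9$ along the entire trapped trajectory.

**The exact small-gap region.** The same construction determines how far the local convergence theorem extends.

**Theorem 4.3 (The threshold is $\Gamma$).**

1. *For every MRF with a unique MAP assignment and every branch, $\Delta(0)<\Gamma$ implies*
$$\Delta(t)\le\frac{\Delta(0)}{1+c_1\Delta(0)t},\qquad c_1=\frac{(\Gamma-\Delta(0))^2}{NR_E^2}.$$
2. *Replace $\Psi$ by $\Pi_2\Pi_3$ in the product model. The free flow still converges to the unique MAP assignment from every initialization. Under the hypotheses of Theorem 4.2, and with the same probability, the lifted flow has $\Delta(t)\downarrow\Gamma$.*

**Trainable embeddings.** Training the embeddings raises the capacity to $N$. The network can then distinguish all nodes in principle, but it learns to do so very slowly.

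**Theorem 4.4 (Lower bound at every width).** *Fix $K,d\ge1$ and $\delta>0$. Initialize the embeddings of (3) independently from a fixed law with finite mean, and $\omega$ from any fixed law. Train all parameters. There are $c>0$ and $r_0$ such that, for every $r\ge r_0$ and all sufficiently large $N$, the following holds in the sum model with probability at least $1-\delta$. For all*
$$t\le\exp\big(N^{1/(2K+3)}\big),$$
*we have $F(p(t))\ge0$, and $E(x_{\rm CE})-E_\star\ge c|E_\star|$ in every variable order.*

The width affects the required factor order but not the exponent.

**Pairwise instances.** High-order factors and dense graphs can both be removed, at the cost of a smaller exponent.

**Theorem 4.5 (Lower bound on a ring).** *Fix $K,d\ge1$. Initialize the embeddings of (3) independently and uniformly in $[-1,1]^d$, and $\omega$ from any fixed law, all independently of the fields. Train all parameters, and fix the rounding order in advance. In the ring model, with probability $1-o(1)$,*
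$$\Delta(t)\ge E(x_{\rm CE})-E_\star\ge\frac{N}{40000}\qquad\text{for all }t\le\exp(N^{\gamma}),\qquad \gamma=\frac1{5d(2K+1)(K+2)}.$$

The rounding bounds hold simultaneously at all stated times, so keeping the best incumbent does not help.

## 5 Conclusion

Preserving the landscape and increasing instantaneous dissipation do not preserve the set of instances that gradient flow solves. An output bias can create a permanent trap, and no network of sublinear capacity removes it. Trainable embeddings still leave a stretched-exponential delay. The convergence theorem for residual lifting extends to the whole region $\Delta<\Gamma$. A guarantee beyond that region needs further assumptions or a different optimizer, even on instances that free logits always solve.

## A Related work

**Interference through shared parameters.** The closest precursor is the ray interference of Schaul et al. (2019). They add a shared bias to tabular logits, analyze the resulting plateaus in a bandit with two contexts, and observe longer plateaus in larger experiments. The idea that a shared bias can saturate a softmax on the wrong label is theirs. Coherent gradients (Chatterjee, 2020) and gradient starvation (Pezeshki et al., 2021) describe related effects in supervised learning. We prove that the plateau can be permanent, whatever low-capacity network accompanies the bias.

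**Lower bounds for gradient dynamics.** Li et al. (2021) prove exponential lower bounds for tabular softmax policy gradient. Anagnostides et al. (2026) prove exponential and doubly exponential bounds for regularized learning in potential games. These results concern dynamics without a branch. Mei et al. (2023) and Lin et al. (2025) give particular linear features for which softmax policy gradient misses the optimum. Xu and Du (2023) show that extra neurons can turn a linear convergence rate into a polynomial one.

**GNN solvers.** Gamarnik (2023) derives barriers on hard random instances from the locality of GNNs. Our instances are easy for local algorithms, and the obstruction lies in training. Krutský et al. (2025) observe experimentally that physics-inspired GNNs collapse to the all-zero assignment on dense graphs. We know of no earlier theorem separating a fully trained instance-wise GNN solver from free logits.

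**Techniques.** Lemma B.2 uses the norm identity for homogeneous networks (Lyu & Li, 2020) in its quasi-homogeneous form (Kunin et al., 2023). Part 1 of Theorem 4.3 follows the proof of Wang et al. with a sharper gradient estimate.

## B Proofs of Section 4

We use four standard facts.

- **(F1)** A family of subsets of an $N$-set with VC dimension at most $D$, where $1\le D\le N$, has at most $(eN/D)^D$ members (Sauer, 1972).
- **(F2)** The mean of $k$ variables in $[0,1]$ falls at least $s$ below its expectation with probability at most $e^{-2ks^2}$. This holds for independent variables and for sampling without replacement (Hoeffding, 1963).
- **(F3)** Over a suitably measurable class of finite VC dimension, empirical frequencies converge to probabilities uniformly, in probability (Vapnik & Chervonenkis, 1971).
- **(F4)** Thresholded ReLU networks with $P$ parameters and $K$ layers have VC dimension $O(PK\log P)$ (Bartlett et al., 2019). This class is semialgebraic, so (F3) applies to it.

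Each lower bound uses a continuity argument. Suppose an inequality between continuous functions is strict at time 0, and its validity on $[0,t]$ implies that it is strict at $t$. Then it can never fail.

### B.1 Proof of Proposition 4.1

The odd function $\chi(y)=2y+2\sinh y$ has derivative $1/\sigma'(y)$. The free flow therefore obeys
$$\frac{d}{dt}\chi(y_i)=-2\,\partial_iF.\tag{8}$$
For $y>0$ we have $\chi(y)\le3e^y$, so
$$1-\sigma(y)\le3/\chi(y).\tag{9}$$

**The reward.** On the whole cube,
$$1\le\Psi\le5r+1+8r\,\Pi_2(r-S_3).\tag{10}$$
At a vertex with $\Pi_2=0$ we have $\Psi\le5r+1$. At a vertex with $\Pi_2=1$ we have $\Psi=1+3S_3+2r\Pi_3+8r(r-S_3)$, which is uniquely maximized at $S_3=0$, with value $8r^2+1$. This identifies $x^\star$ and $E_\star$ in (5) and (6). By multilinearity, it also gives $\Psi\le9r^2$ and $|\partial_j\Psi|\le9r^2$ on the cube.

Let $\Pi_k^{(j)}$ omit the factor $j$. Then
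$$\partial_j\Psi=\begin{cases}-1+2\Pi_3+8r\,\Pi_2^{(j)}(r-S_3),&j\in I_2,\\[2pt] 3+2\Pi_3^{(j)}S_2-8r\,\Pi_2,&j\in I_3.\end{cases}\tag{11}$$

**Product and sum models.** Put $\mu=\Pi_1\prod_{i\in I_0}(1-p_i)$ in the product model and $\mu=\Pi_1(1-S_0/n)$ in the sum model. Decoys have $\partial_iF>0$ and gate nodes have $\partial_jF\le-\mu<0$. Hence $\mu$ is nondecreasing. The decoy derivatives are at least $\mu$ in the product model and at least 1 in the sum model. By (8), the values $\chi(y_i)$ of both groups move toward their MAP labels at a rate bounded away from zero.

For the lock and key, use the clock $ds=2\mu\,dt$, so that $d\chi(y_j)/ds=\partial_j\Psi$. Let $X=r+\max_{j\in I_2\cup I_3}|\chi(y_j(0))|$. There are three phases.

1. While $8r\Pi_2<2$, every key node has rate at least 1. By (9), $\Pi_3\ge3/4$ after time $O(X)$. Lock nodes have rate at least $-1$ before that time and at least $1/2$ afterward. So the flow reaches $\{8r\Pi_2\ge2\}$ by $s=O(X)$.
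2. In that region, $1-\Pi_3\le r-S_3$ and (11) give every lock node rate at least 1. The region is thus invariant, and $\Pi_2\ge3/4$ from some $s=O(X)$ onward.
3. From then on, every key node has rate at most $3+2r-6r\le-1$. Its earlier rate was at most $2r+3$.

Every $\chi(y_i)$ therefore eventually diverges at least linearly in the correct direction, which proves convergence.

In the sum model from $z=0$, we have $\mu\ge2^{-r-1}$ and $X=r$. So (9) gives $|p_i-x_i^\star|\le C/t$ for $t\ge C$, with $C$ depending only on $r$. The derivatives of $F$ are bounded in terms of $r$, so $\Delta\le CN/t$ after enlarging $C$. Once $\Pi_2\ge3/4$, every derivative points toward $x^\star$, and this remains true during rounding.

**Ring model.** A strong node has $\partial_iF\ge1/2$ if $a_i=1$ and $\partial_iF\le-1$ if $a_i=-1$. Give it label 0 or 1 accordingly. Give a weak node label 1 exactly when it has a neighbor with field $-1$. Call this assignment $x^\star$.

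Suppose every strong node is within $0.1$ of its label. A weak node with a neighbor of field $-1$ has $\partial_iF\le0.2-0.225=-1/40$. Every other weak node has $\partial_iF\ge0.1-0.05$. Correcting first the strong nodes and then the weak ones shows that $x^\star$ is the only local minimum under single flips, and that
$$E(x)-E_\star\ge\tfrac1{40}\,|\{i:x_i\ne x_i^\star\}|.\tag{12}$$

By (8) and (9), the strong nodes are within $0.1$ of their labels after a finite time, which is an absolute constant when $z(0)=0$. From then on every derivative points toward $x^\star$ and has magnitude at least $1/40$. Since $|\partial_iF|\le1.5$ always, the remaining claims follow as before. ∎

### B.2 A rounding obstruction

**Lemma B.1.** *Fix $\epsilon\in(0,1)$ and let $r$ be sufficiently large. In the product or sum model, let $p\in(0,1)^N$. Suppose at least $\epsilon r$ lock nodes and at least $\epsilon r$ key nodes have $p_j\le1-\epsilon$. Then $E(x_{\rm CE})-E_\star\ge\epsilon r^2$ in every variable order.*

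*Proof.* By induction along the sweep, decoys are rounded to 0, gate nodes are rounded to 1, and $\mu$ stays positive. So each lock or key node is rounded according to the sign of $\partial_j\Psi$, and the final gap is $8r^2+1-\Psi(x_{\rm CE})$.

Call a node *low* if initially $p_j\le1-\epsilon$. Consider the moment at which the first lock node is visited. Until then $\Pi_2\le(1-\epsilon)^{\epsilon r}$, so by (11) every key node already visited received label 1.

If at least half of the low key nodes have been visited, the output has $S_3\ge\epsilon r/2$. Otherwise $\Pi_3\le(1-\epsilon)^{\epsilon r/2}$ and $\Pi_2^{(j)}\le(1-\epsilon)^{\epsilon r-1}$. The current lock node then has $\partial_j\Psi<0$, so the output has $\Pi_2=0$. In both cases (10) gives a gap of at least $4\epsilon r^2-5r\ge\epsilon r^2$. ∎

### B.3 Proof of Theorem 4.2

Constants $C,c'>0$ depend only on $Y$ and may change from line to line.

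**Step 1: the partition.** Because the bias can be shifted, every sublevel set $\{i:f_i(v)\le\vartheta\}$ belongs to the family that defines the capacity. By (F1) there are at most $(e/c)^{cN}$ such sets. A fixed set of size at least $r/4$ meets a random core group in at least $r/16$ nodes on average. By (F2), it meets that group in fewer than $r/32$ nodes with probability at most $e^{-r/512}$. For small $c$, a union bound gives the following with probability at least $1-e^{-cN}$:

> **(P)** Every sublevel set with at least $r/4$ nodes contains at least $r/32$ nodes of each core group.

The rest of the proof is deterministic.

**Step 2: a change of time.** Write $F=-e^{-\mathcal L}$, where
$$\mathcal L=\mathcal L_0-\log(1+W),\qquad \mathcal L_0=\sum_{i\in I_0}\log(1+e^{y_i}).$$
We have $\nabla F=|F|\,\nabla\mathcal L$, and $|F|$ stays between its positive initial value and $|E_\star|$. We may therefore study the gradient flow of $\mathcal L$. For the rest of this proof, $q_i=\partial\mathcal L/\partial y_i$, and (1) and (2) hold with $\mathcal L$ in place of $F$.

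Decoys have $q_i=p_i$. The bounds on $\Psi$ give
$$W\le9r^2\Pi_1,\qquad |q_j|\le9r^2\Pi_1\quad\text{for every core node }j.\tag{13}$$
For a gate node, the second bound uses $\sigma'(y_j)\Pi_1^{(j)}\le\Pi_1$. Put
$$Q=\sum_{i\in I_0}p_i,\qquad \ell=\min\{1,\mathcal L_0\}>0.$$
Then $Q\ge1-e^{-\mathcal L_0}\ge\ell/2$. The initial condition gives $\mathcal L(0)\le\mathcal L_0(0)\le Cr$. We claim that at all times
$$\Pi_1\le r^{-5}\ell^2.\tag{14}$$

**Step 3: the bypass moves little.** Assume (14) on $[0,t]$. For large $r$, (13) gives $\sum_{j\text{ core}}|q_j|\le Q/2$ and $W\le\ell/2$. Hence, using (2),
$$\tfrac12\mathcal L_0\le\mathcal L\le\mathcal L_0,\qquad \dot{\mathcal L}\le-\tfrac12Q^2.\tag{15}$$
In particular $\mathcal L_0(t)\le Cr$ and $\int_0^tQ^2\le Cr$. Since $Q\ge\frac12\min\{1,\mathcal L\}$, we also have
$$\int_0^tQ\le4\int_{\mathcal L(t)}^{\mathcal L(0)}\frac{dx}{\min\{1,x\}}\le Cr+C\log\frac1{\ell(t)}.\tag{16}$$
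Every core node satisfies
$$|\bar u_j(t)|\le18r^{-3}\int_0^t\ell^2\le Cr^{-3}\int_0^tQ^2\le1.$$
For the decoys, $\sum_{i\in I_0}|\bar u_i(t)|=2\int_0^tQ$. By Markov's inequality and (16), all but $r/4$ of them satisfy
$$|\bar u_i(t)|\le\frac8r\int_0^tQ\le C+\tfrac12\log\frac1{\ell(t)}.\tag{17}$$

**Step 4: the branch closes the gate.** All quantities are now evaluated at time $t$. At least half of the decoys have
$$\log(1+e^{y_i})\le2\mathcal L_0/r\le C\ell,$$
and hence $y_i\le C+\log\ell$. Combining this with (17), at least $r/4$ decoys have $f_i\le C+\frac12\log\ell$.

By (P), at least $r/32$ nodes of each core group satisfy the same inequality. Since $|\bar u_j|\le1$, these nodes have
$$p_j\le\min\{1-c',\,C\sqrt\ell\}.\tag{18}$$
Use the second bound for four gate nodes and the first for the others. For large $r$,
$$\Pi_1\le C\ell^2(1-c')^{r/32-4}\le\tfrac12r^{-5}\ell^2.$$
At $t=0$ this step needs no assumption, because $u=0$ and $\mathcal L_0\le Cr$. The continuity argument now proves (14), and with it (15) and (18), at all times.

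**Step 5: conclusions.** By (15), $\mathcal L>0$ and $\dot{\mathcal L}\le-\frac18\min\{1,\mathcal L\}^2$. Thus $\mathcal L\downarrow0$ and $F\downarrow-1$. Part 2 follows from (18) and Lemma B.1.

We also have $\|\dot v\|^2\ge Q^2/2$ and $\|\dot u\|^2=2\|q\|_2^2\le9Q^2/2$. Hence $\|\dot v\|^2\ge\frac19\|\dot u\|^2$, which is residual alignment with $\beta=1/9$.

**Gradient descent.** Apply the continuity argument along the polygonal path through the iterates, treating a partial step as a shorter step. A step of size $\eta$ for $F$ is a step of size $\eta_k=\eta|F_k|$ for $\mathcal L$. Under (14), the descent lemma gives
$$|F_{k+1}|\ge|F_k|\,(1+\eta_kQ_k^2/4).$$
Moreover $\eta_kQ_k^2\le2e^{-Q_k}Q_k^2\le4$. So the step decreases $\mathcal L$ by at least $\eta_kQ_k^2/8$. This replaces the differential inequality in (15).

Step 3 then holds with $\sum_k\eta_kQ_k$ and $\sum_k\eta_kQ_k^2$ in place of the integrals, and with larger constants. For (16), the sum is bounded by a constant times the same integral over $x$, because the integrand is nonincreasing. Step 4 is unchanged, and Step 5 follows since $\eta_k\ge\eta|F_0|$ for every full step. ∎

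### B.4 Proof of Theorem 4.3

**Part 1.** Let $\delta_i=|p_i-x_i^\star|$, and let $g_i$ be the expected energy conditioned on $x_i\ne x_i^\star$. Then $g_i\ge E_\star+\Gamma$. Since $F$ is affine in $p_i$, as long as $\Delta<\Gamma$ we have
$$|q_i|=\delta_i\,|g_i-F|\ge\delta_i(\Gamma-\Delta).$$
A union bound gives $\Delta\le R_E\sum_i\delta_i$. By (1), monotonicity of $\Delta$, and Cauchy–Schwarz,
$$\dot\Delta\le-(\Gamma-\Delta(0))^2\sum_i\delta_i^2\le-c_1\Delta^2.$$
Integrating proves the bound.

**Part 2.** The modified energy takes the values $0,-1,-2$. It equals $-2$ only when all decoys are 0 and all core nodes are 1. Thus $\Gamma=1$.

Every derivative of $F$ points toward this assignment and has magnitude at least $\Pi_1\Pi_2\Pi_3\prod_{i\in I_0}(1-p_i)$. That quantity is positive and nondecreasing along the free flow, so (8) gives convergence.

The proof of part 1 of Theorem 4.2 uses $\Psi$ only through $W\ge0$ and (13). Both still hold, so the lifted flow has $F\downarrow-1=E_\star+\Gamma$. ∎

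### B.5 The capacity hypothesis

On the complete graph, $m_i^k=(\sum_jh_j^{k-1}-h_i^{k-1})/(N-1)$. Hence
$$f_i(v)=\phi_v(e_i),\tag{19}$$
where $\phi_v$ is a ReLU network that does not depend on $i$. Its matrices are $A_k-B_k/(N-1)$, its biases are $b_k+B_k\sum_jh_j^{k-1}/(N-1)$, and its readout is the difference of the two decoder outputs. By (F4), the sublevel sets of such networks have VC dimension $O(K^2d^2\log(2Kd))$. This bounds the capacity when the embeddings are frozen.

For optimality, take $\rho_{v,i}=\lambda v_i+b_{\rm out}$ with $v_i\in\mathbb R^2$, initialized at zero. This branch has capacity $N$, and
$$\dot y=-2(1+\lambda^2)q-2\Big(\sum_iq_i\Big)\mathbf 1.$$
After rescaling time, its flow converges to the free flow on bounded intervals as $\lambda\to\infty$. By Proposition 4.1, it enters $\{\Delta<\Gamma\}$ when $\lambda$ is large. It then converges to the MAP assignment by Theorem 4.3.

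### B.6 A logarithmic gradient budget

The next lemma shows that, while the gradients mostly agree in sign, their total integral grows only logarithmically in time. Write $\theta=(u,\omega)$ and $\varrho_i(t)=\int_0^t|q_i|$.

**Lemma B.2.** *Consider the lifted flow with branch (3). Let $\Lambda\ge\max\{1,\log N\}$, $t\le e^\Lambda$, and $\|\theta(0)\|\le M$. Suppose that on $[0,t]$,*
$$\sum_i|\partial_iF|\le MN,\qquad \|q\|_1\le M\sum_iq_i.$$
*Then $\|\theta\|\le C\Lambda$ on $[0,t]$ and $\sum_i\varrho_i(t)\le C\Lambda$, where $C$ depends only on $K$ and $M$.*

*Proof.* Give weight 1 to the entries of $A_k$ and $B_k$, weight $k$ to $b_k$, weight $K+1-k$ to $D_k$, and weight $K+1$ to $b_{\rm out}$ and $u$. Call these weights $\kappa_j$. They lie in $[1,K+1]$. For $\lambda>0$, replacing each $\theta_j$ by $\lambda^{\kappa_j}\theta_j$, with the embeddings fixed, multiplies $y$ by $\lambda^{K+1}$. Therefore
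$$\sum_j\kappa_j\theta_j\,\frac{\partial y_i}{\partial\theta_j}=(K+1)y_i.$$
This also holds at a kink: freezing the ReLU slopes gives a polynomial with the same value, the same scaling, and the chosen Jacobian. It follows that
$$\frac{d}{dt}\sum_j\kappa_j\theta_j^2=-2(K+1)\sum_iq_iy_i.$$
Split the last sum at $|y_i|=2\Lambda$ and use $\sigma'(y)\le e^{-|y|}$:
$$\sum_i|q_iy_i|\le2\Lambda\|q\|_1+2MN\Lambda e^{-2\Lambda}.$$
The second term integrates to at most $2M\Lambda$. With $S=\sum_i\varrho_i(t)$, we obtain $\|\theta(t)\|^2\le C\Lambda(1+S)$.

On the other hand, (2) gives
$$S\le\tfrac M2\,|\bar b(t)-\bar b(0)|\le M(\|\theta(t)\|+M).$$
Together these inequalities give $\|\theta(t)\|\le C\Lambda$ and $S\le C\Lambda$. The same argument applies at every earlier time. ∎

### B.7 Proof of Theorem 4.4

Constants depend on $K,d,\delta$ and the initialization laws, but not on $r$ or $N$. We choose $r$ large and then $n\ge27r^3$ large. Put $\Lambda=N^{1/(2K+3)}$, and let $\bar p$ be the mean decoy marginal.

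**Step 1: the initialization.** With probability at least $1-\delta/2$, both $\|\omega(0)\|$ and $N^{-1}\sum_i\|e_i(0)\|$ are bounded by a constant. Then $N^{-1}\sum_i|y_i(0)|\le C$, so $\bar p(0)\le1-9\epsilon$ for some constant $\epsilon>0$.

Apply (F3) with accuracy $\epsilon/4$ to the initial embeddings of each of the four groups. For large $r$, with probability at least $1-\delta/2$:

> **(P′)** For every network $\phi$ of the shape in (19) and every $\vartheta$, if at least $\epsilon n$ decoys have $\phi(e_i(0))\le\vartheta$, then so do at least $\epsilon r/2$ nodes of each core group.

**Step 2: the gradient budget.** Decoys have $1\le\partial_iF\le3$ and core nodes have $|\partial_jF|\le9r^2$. So $\sum_i|\partial_iF|\le4N$. The bounds (13) hold here with $q_j=\partial F/\partial y_j$. Put
$$Q=\sum_{i\in I_0}q_i,\qquad \ell=Q/n\in(0,1].$$
Let $t\le e^\Lambda$, and assume $\Pi_1\le r^{-5}\ell^2$ on $[0,t]$.

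Then $\sum_{j\text{ core}}|q_j|\le Q/2$ and $W\le\ell\le\min\{1,S_0\}$. Consequently $F\ge S_0-W\ge0$. Also $\dot F\le-Q^2/2$ by (2), so $\int_0^tQ^2\le2F(0)\le Cn$. Every core node therefore has
$$\varrho_j(t)\le9r^{-3}\int_0^t\ell^2\le C/n.$$
Since $\|q\|_1\le3\sum_iq_i$, Lemma B.2 gives $\|\omega\|\le C\Lambda$ and $\sum_i\varrho_i(t)\le C\Lambda$. Hence all core nodes, and all but $\epsilon n$ decoys, satisfy $\varrho_i(t)\le C\Lambda/n$. Call these nodes *quiet*.

**Step 3: quiet embeddings barely move.** Induction over the layers of (3) on the complete graph gives
$$\|\partial f_j/\partial e_i\|\le C\Lambda^{K+1}\big(\mathbf 1\{i=j\}+1/N\big).$$
A quiet node thus has $\|e_i(t)-e_i(0)\|\le C\Lambda^{K+2}/n$. The network $\phi_{v(t)}$ in (19) is $C\Lambda^{K+1}$-Lipschitz, and $|\bar u_i|\le2\varrho_i$. So every quiet node satisfies
$$\big|y_i(t)-\phi_{v(t)}(e_i(0))\big|\le C\Lambda^{2K+3}/n\le C.\tag{20}$$

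**Step 4: the branch closes the gate.** Since $W\le1$, we have $0\le n(\bar p+\bar p^2/2)-F\le2$. Monotonicity of $F$ gives $\bar p(t)\le\bar p(0)+2/n\le1-8\epsilon$. So at least $4\epsilon n$ decoys have $p_i\le1-4\epsilon$.

Let $\vartheta$ be the $\lceil2\epsilon n\rceil$-th smallest decoy value of $y_i(t)$. At least $2\epsilon n$ decoys have $\sigma(\vartheta)\le p_i\le1-4\epsilon$. Therefore
$$\ell\ge8\epsilon^2\sigma(\vartheta)\ge32\epsilon^3e^\vartheta,$$
so $\vartheta\le C+\log\ell$.

At least $\epsilon n$ of the decoys with $y_i\le\vartheta$ are quiet. Apply (20) to them, then (P′), then (20) to the core nodes. At least $\epsilon r/2$ nodes of each core group have $y_j\le C+\log\ell$, and hence
$$p_j\le\min\{1-c',\,C\ell\}.\tag{21}$$
For $r\ge r_0$ this gives
$$\Pi_1\le C\ell^2(1-c')^{\epsilon r/2-2}\le\tfrac12r^{-5}\ell^2.$$

At $t=0$ the left side of (20) vanishes and $\bar p\le1-9\epsilon$, so this conclusion needs no assumption. The continuity argument extends it to $[0,e^\Lambda]$. Step 2 then gives $F\ge0$, and Lemma B.1 with (21) gives the rounding bound. ∎

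### B.8 Proof of Theorem 4.5

It suffices to work on the event $\|\omega(0)\|\le M$ for each fixed $M$, because the conclusion does not involve $M$. Put
$$\nu=(2K+1)d,\qquad L=\lfloor N^{1/(4\nu)}\rfloor,\qquad \Lambda=L^{1/(K+2)}.$$
Then $\Lambda\ge N^\gamma$ for large $N$.

**Step 1: cells of similar nodes.** On the ring, $f_i=\Phi_\omega(X_i)$, where $X_i=(e_{i-K},\dots,e_{i+K})\in\mathbb R^\nu$ and $\Phi_\omega$ is $C(1+\|\omega\|)^{K+1}$-Lipschitz. Divide $[-1,1]^\nu$ into $L^\nu\le N^{1/4}$ equal cubes. A *cell* is the set of nodes whose $X_i(0)$ lies in one cube.

There are $\lfloor N/(2K+1)\rfloor$ nodes with disjoint windows. By a Chernoff bound, every cell has at least $cN^{3/4}$ nodes with probability $1-o(1)$. The fields have mean $0.63$ and are independent of the cells. By (F2), their average on every cell is at least $0.6$ with probability $1-o(1)$.

**Step 2: cells stay together.** Let $t\le e^\Lambda$, and assume that throughout $[0,t]$ the values $y_i$ within each cell differ by at most $1/50$. Since $|(\log\sigma')'|\le1$, on a cell $I$ we have $\sigma'(y_i)\in[\psi,1.03\psi]$ for some $\psi>0$. Also $\partial_iF\ge a_i-0.5$ and $|\partial_iF|\le1.5$. Hence
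$$\sum_{i\in I}q_i\ge(0.1-0.045)\,\psi|I|,\qquad |q_i|\le1.6\,\psi\quad(i\in I).$$
It follows that $\|q\|_1\le32\sum_iq_i$ and $\|q\|_\infty\le CN^{-3/4}\|q\|_1$.

Lemma B.2 gives $\|\omega\|\le C\Lambda$ and $\varrho_i(t)\le C\Lambda N^{-3/4}$ for every $i$. Each embedding affects only $2K+1$ outputs, so it moves by at most $C\Lambda^{K+2}N^{-3/4}\le C/L$. Two nodes of the same cell therefore satisfy
$$|y_i(t)-y_j(t)|\le C\Lambda^{K+1}/L+C\Lambda N^{-3/4}\le C/\Lambda.$$
At time 0 the difference is at most $C/L$. The continuity argument proves the assumption on all of $[0,e^\Lambda]$.

Let $\mathcal N$ be the set of vectors that are constant on cells and take values in $\{0,0.01,\dots,1\}$. It is independent of the fields and has at most $101^{N^{1/4}}$ members. For every $t\le e^\Lambda$, some $\tilde p\in\mathcal N$ has $\|p(t)-\tilde p\|_\infty\le0.02$.

**Step 3: rounding errs on many nodes.** Fix $\tilde p\in\mathcal N$ and take $\lfloor N/4\rfloor$ disjoint blocks of four consecutive nodes. In each block, let $i,j$ be the two middle nodes, with $i$ rounded first. Let $k$ be the other neighbor of $i$, and put
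$$s=\tfrac14\big(\tilde p_j+\tilde p_k\,\mathbf 1\{k\text{ is rounded after }i\}\big).$$
Call the block *bad* if either

- $s\le0.15$ and $(a_k,a_i,a_j)=(1,\,0.2,\,-1)$, or
- $s>0.15$ and $(a_k,a_i,a_j)=(1,\,0.1,\,1)$.

Round any $p$ within $0.02$ of $\tilde p$, and consider a bad block. If $k$ is rounded before $i$, it receives label 0. So when $i$ is visited, $\partial_iF$ is within $0.01$ of $a_i-s$. In the first case $i$ receives 0 although $x_i^\star=1$. In the second it receives 1 although $x_i^\star=0$.

Given the embeddings, blocks are bad independently, each with probability at least $0.007$. By (F2), at least $N/1000$ blocks are bad, except with probability $e^{-cN}$. A union bound over $\mathcal N$, together with (12) and $E(x_{\rm CE})\le F(p)$, completes the proof. ∎

## C Limitations

**Optimizer.** The results concern gradient flow, and gradient descent in Theorem 4.2. These are the dynamics analyzed by Wang et al. Their experiments use Adam, which our theorems do not cover.

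**Scale.** The required instance sizes grow with the network, and we have not optimized the constants. In the product model even free logits start with exponentially small gradients, so Theorem 4.2 separates convergence from non-convergence. The comparisons with constant free-logit time are Theorems 4.4 and 4.5.

**Trainable embeddings.** We do not claim that the exponents in Theorems 4.4 and 4.5 are optimal. Whether the fully trained flow eventually escapes on these instances remains open.
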